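# MEMBERSHIP, LINE SEARCH AND POLICY DESIGN IN EXTENDED POLYMATROIDS; A RUNNING TIME INDEPENDENT OF THE RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

We show that, given an oracle for the inequalities of an extended polymatroid on $n$ elements, one can decide exactly whether a point belongs to it, and find where a segment leaves it, with a number of oracle calls and arithmetic operations polynomial in $n$ and $\log\kappa$. Here $\kappa$ bounds the ratio of two positive coefficients in one inequality, after the variables are scaled so that the equality constraint has equal coefficients. The data may be arbitrary reals, and the bound depends neither on the right-hand side nor on the point. Polymatroids are the case $\kappa=1$. We obtain: (1) an algorithm that, for a system satisfying generalized conservation laws, either achieves a target performance by a lottery over $n$ priority policies or exhibits a violated law, (2) strong polynomiality whenever $\log\kappa$ is polynomial in $n$, as in multiarmed bandits with a fixed discount factor, (3) bounds of the same kind for performance guarantees and max-min fairness and (4) a reduction of discounted Markov decision problems to this line search.

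**1. Introduction.** A polyhedron with exponentially many facets is useful to the extent that one can optimize over it and recognize its points. For polymatroids the first task is performed by the greedy algorithm of Edmonds (1970). The second is submodular function minimization, which is much harder but can also be done in a number of steps that depends on the dimension alone.

Bertsimas and Niño-Mora (1996) showed that the performance regions of multiarmed bandits, branching bandits and queues with feedback belong to a larger class, the extended polymatroids of Tsoucas (1991). They solved the first task with an adaptive greedy algorithm. For the second they noted that, by Carathéodory's theorem, any achievable vector is attained by randomizing over $n$ priority rules. This leaves the following problem.

*The achievability problem.* A target performance is given for each job class. Find a lottery over priority policies that attains it, or a conservation law that rules it out.

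Let $N=\{1,\dots,n\}$. For each nonempty $S\subseteq N$, let $b(S)\in\mathbb R$, and let $A^S\in\mathbb R^n$ be positive on $S$ and zero elsewhere. Put
$$P(A,b)=\{x\in\mathbb R^n:\ A^Sx\le b(S)\text{ for }S\subset N,\ \ A^Nx=b(N)\}.$$
For a permutation $\pi$, let $v(\pi)$ solve the triangular system $A^Sx=b(S)$, for $S=\{\pi_1,\dots,\pi_j\}$ and $j=1,\dots,n$.

DEFINITION 1 (EXTENDED POLYMATROID). $P(A,b)$ is an *extended polymatroid* if it contains $v(\pi)$ for every $\pi$.

We impose no sign conditions on $x$ or $b$, so the substitution $x\mapsto -x$ covers contra-polymatroids as well. Access is through an oracle that returns $(A^S,b(S))$ when given $S$.

DEFINITION 2 (SPREAD). The *spread* of $A$ is
$$\max_{S\subseteq N}\ \max_{i,j\in S}\ \frac{A^S_i/A^N_i}{A^S_j/A^N_j}.$$

The spread does not change when rows or variables are rescaled. Table 1 gives bounds, verified in §5.2, for the classical systems.

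TABLE 1. *The spread of some indexable systems*

| System | Spread at most |
|---|---|
| Polymatroidal systems | $1$ |
| Multiarmed bandits with discount factor $\beta$ | $1/(1-\beta)$ |
| Branching bandits with discount rate $\delta$ and service times $v_i$ | $1/(1-\max_i E[e^{-\delta v_i}])$ |
| Stable undiscounted branching bandits | $\max_i E[\text{busy period started by class } i]/E[v_i]$ |

It is natural to ask: *does the strongly polynomial theory of membership in polymatroids survive when the coefficients are no longer zeros and ones? Is the spread all that one needs to control?*

For rational data, the equivalence of optimization and separation (Grötschel, Lovász and Schrijver 1988) decides achievability in a number of steps that grows with the encoding length of the data. Bertsimas, Paschalidis and Tsitsiklis (1995) reduced the case of average-cost branching bandits to a linear program of quadratic size. Denardo, Feinberg and Rothblum (2013) treated constrained multiarmed bandits by column generation, and Bhattacharya, Georgiadis and Tsoucas (1992) studied nonlinear objectives over extended polymatroids. We know of no earlier polynomial bound for general extended polymatroids that is independent of $b$ and of the target, even when the spread is at most 2.

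For polymatroids, strongly polynomial membership tests are due to Grötschel et al. (1988), Schrijver (2000) and Iwata, Fleischer and Fujishige (2001). Line search was solved by Nagano (2007); see also Goemans, Gupta and Jaillet (2017). These results rest on uncrossing, or on the integrality of the rows. Integrality is also the basis of the more general methods of Frank and Tardos (1987) and Jiang (2022). Neither tool is available here.

Dadush, Végh and Zambelli (2022) solve oracle linear programs over the reals in time governed by a condition number of the whole constraint system. In our problem that system consists of the vectors $v(\pi)-x$, so the number depends on $b$ and $x$. Even the bases of $A$ can be badly conditioned when the spread is small. The incidence vectors of $\{1,2\},\{2,3\},\{3,4\},\{1,4\}$, with one entry changed to $1+\varepsilon$, have determinant $\pm\varepsilon$.

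We answer both questions affirmatively. Given an oracle and a bound $\kappa$ on the spread, line search takes a number of operations polynomial in $n$ and $\log\kappa$ (Theorem 1). Operations are oracle calls, comparisons and the four arithmetic operations. Our results include:

1. A solution of the achievability problem within this bound, for every system that satisfies generalized conservation laws.
2. Strong polynomiality in the oracle model whenever $\log\kappa$ is polynomial in $n$.
3. Bounds of the same kind for meeting one-sided guarantees and for computing the max-min fair point.
4. An embedding of discounted Markov decision problems. Polymatroid line search and the bound of Ye (2005), polynomial in the dimension and $\log(1/(1-\beta))$, thus become cases of one theorem, although with worse exponents.

Section 2 illustrates the method and the obstacle to classical methods. Section 3 derives the geometric consequences of bounded spread. Section 4 presents the algorithm, and §5 its applications. The last section states what remains open.

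**2. Two examples.**

2.1. *A thin hexagon.* We first describe the idea informally. With three job classes the performance region is a hexagon. Suppose that it has length $1$ and width $t\ll1$, and that the target lies near its middle. Seen from the target, all vertices lie in two almost opposite directions. A cutting plane method that uses vertices may then need about $\log(1/t)$ steps.

After a number of steps that does not depend on $t$, however, it has found achievable points near both ends. We can move both onto one long edge, at little cost in distance. A suitable average of the moved points lies on that edge and within $O(t)$ of the target, so it gives a cut at the correct scale. The general algorithm collects such long directions one at a time, and cancels them exactly in all later cuts.

2.2. *Slacks without lattice structure.* At a point of a polymatroid the tight sets form a lattice, which is described by $O(n^2)$ implications. Many algorithms make progress by discovering these implications. Extended polymatroids have no such structure.

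PROPOSITION 1 (ARBITRARY MONOTONE SLACKS). *Let $M=N\setminus\{n\}$, and let $\phi:2^M\to\mathbb R_+$ be nonincreasing. For $T\subseteq M$ put*
$$A^T=\mathbf 1_T,\quad b(T)=0,\qquad A^{T\cup\{n\}}=\mathbf 1_T+2^{|T|}e_n,\quad b(T\cup\{n\})=\phi(T).$$
*Then $P(A,b)$ is an extended polymatroid of spread at most $2^n$.*

PROOF. The bound on the spread is immediate. Let $x=v(\pi)$, and let $T_0$ be the set of elements that precede $n$ in $\pi$. Then $x$ vanishes on $T_0$, and $x_n=\phi(T_0)2^{-|T_0|}\ge0$. The function $g(T)=\phi(T)-2^{|T|}x_n$ is nonincreasing, with $g(T_0)=0$. For $T\supseteq T_0$ and distinct $i,j\in M\setminus T$,
$$g(T\cup\{i,j\})-g(T\cup\{i\})-g(T\cup\{j\})+g(T)\le\phi(T)-2^{|T|}x_n\le0 .$$
Thus $g$ is submodular on the supersets of $T_0$. The remaining coordinates of $x$ are the increments of $g$ along $\pi$. They are nonpositive, so $x(T)\le0$ for $T\subseteq M$. By Edmonds' greedy theorem,
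$$x(T)=x(T\cup T_0)\le g(T\cup T_0)\le g(T),$$
which is the inequality of $T\cup\{n\}$. □

REMARK. If $\phi(M)=0$, the origin is feasible and $\phi$ lists slacks at it. The tight sets that contain $n$ can therefore form any nonempty upward closed family, and the slacks can take exponentially many orders of magnitude. Theorem 1 still gives a bound polynomial in $n$ for these examples.

**3. Extended polymatroids of bounded spread.** Let $n\ge2$, and let the spread be at most $\kappa$. Rescale the variables so that $A^N$ is constant, and then each row so that its entries sum to one. Two positive entries of a row now have ratio at most $\kappa$, and each is at least $1/(n\kappa)$.

Let $H=\{y:\sum_iy_i=0\}$, and let $a_S$ be the orthogonal projection of $A^S$ on $H$. Norms without a subscript are Euclidean, so $\|a_S\|\le1$. In this section we consider an extended polymatroid of the form
$$Q=\{y\in H:\ a_S\cdot y\le f(S)\text{ for }\emptyset\ne S\subset N\}.$$
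A *chain* is a nested family of nonempty proper subsets of $N$. We write $\Gamma(\pi)$ for the chain of proper initial segments of $\pi$. We fix
$$C=\text{the least power of two with }C\ge20n^3(1+\kappa)^n .$$

A *mixture* is a point stored together with its expression as a convex combination of at most $n$ points $v(\pi)$. Carathéodory's reduction converts any convex combination of mixtures into a mixture, and we apply it without comment.

3.1. *Dual variables.* The adaptive greedy algorithm $\mathcal{AG}$ acts on $r\in H$ as follows. It subtracts the largest multiple of $A^N$ that leaves a nonnegative vector, and places last in $\pi$ a coordinate that has become zero. It then repeats this with the set of remaining elements in place of $N$. All multiples after the first are nonnegative.

LEMMA 1 (STABILITY OF THE DUAL VARIABLES).

(a) *For every $\pi$, every $y\in H$ and all reals $\lambda_S$, $S\in\Gamma(\pi)$,*
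$$\|y\|\le C\max_{S\in\Gamma(\pi)}|a_S\cdot y|,\qquad \max_S|\lambda_S|\le C\Big\|\sum_S\lambda_Sa_S\Big\|.$$

(b) *Each $r\in H$ has a unique expression $r=\sum_S\alpha_S(r)a_S$ with nonnegative coefficients supported on a chain. Algorithm $\mathcal{AG}$ finds it, with support in $\Gamma(\pi)$, and $v(\pi)$ maximizes $r\cdot y$ over $Q$.*

(c) *For all $r,r'\in H$ and all $S$, $|\alpha_S(r)-\alpha_S(r')|\le C\|r-r'\|$.*

PROOF. (a) Suppose that $|A^Sy|\le1$ on $\Gamma(\pi)$, and recall that $A^Ny=0$. Then $|y_{\pi_j}|\le n\kappa+\kappa\sum_{i<j}|y_{\pi_i}|$ for each $j$, and induction gives $\|y\|_1\le n(1+\kappa)^n$. This proves the first inequality. It shows that the $a_S$, $S\in\Gamma(\pi)$, form a basis of $H$ whose dual basis has norms at most $C$. The second inequality follows.

(b) This part is known (Bertsimas and Niño-Mora 1996, Propositions 1–3). Existence follows by projecting the output of $\mathcal{AG}$ on $H$, and optimality by complementary slackness. For uniqueness, any such expression gives $r=\lambda A^N+\sum_S\alpha_SA^S$ for some $\lambda$. The sum is nonnegative and has a zero coordinate, which determines $\lambda$. Its support is the largest set with a positive coefficient. That coefficient is determined in the same way, and so on.

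(c) By (b), $\alpha_S$ is linear on each of the finitely many closed cones generated by the chains $\Gamma(\pi)$, and these cones cover $H$. By (a), each gradient has norm at most $C$. □

3.2. *Retraction onto a face.* We say that $y\in Q$ is *tight* on a chain $\Gamma$ if $a_S\cdot y=f(S)$ for all $S\in\Gamma$. The next result is our substitute for uncrossing.

LEMMA 2 (RETRACTION). *Given a mixture $p$ and a nonempty chain $\Gamma$, at most $n$ runs of $\mathcal{AG}$ produce a mixture $p'$ that is tight on $\Gamma$ and satisfies*
$$\|p'-p\|\le C^3\max_{S\in\Gamma}\,(f(S)-a_S\cdot p).$$

PROOF. Let $v=v(\pi)$ be a vertex used by $p$. Put $g=\sum_{T\in\Gamma(\pi)}a_T$ and $a=\sum_{S\in\Gamma}a_S$. Let $v'$ be the vertex that $\mathcal{AG}$ returns for $r=g+nCa$. Since $\|g\|\le n-1$, Lemma 1(c) gives $\alpha_S(r)\ge nC-(n-1)C>0$ for $S\in\Gamma$. Hence $v'$ is tight on $\Gamma$.

For $T\in\Gamma(\pi)$ we have $a_T\cdot(v-v')\ge0$. Lemma 1(a) and the inequality $r\cdot v\le r\cdot v'$ therefore give
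$$\|v-v'\|\le C\,g\cdot(v-v')\le nC^2\,a\cdot(v'-v)=nC^2\sum_{S\in\Gamma}(f(S)-a_S\cdot v).$$
Replace each $v$ by $v'$ and average. The right side is affine in $v$, and $n^2\le C$. □

3.3. *Directions with many large dual variables.*

LEMMA 3 (PERTURBATION). *Let $W\subseteq H$ be a subspace of dimension $m$, let $r\in W$, and let $\varepsilon>0$. With $m$ runs of $\mathcal{AG}$ one can find $r'\in W$ such that $\|r'-r\|\le\varepsilon$ and at least $m$ sets satisfy $\alpha_S(r')\ge\varepsilon C^{-2n}$.*

PROOF. Put $\theta_j=\varepsilon C^{-2j}$, $r_0=r$ and $\Gamma_0=\emptyset$. Suppose that $j<m$, and that $\Gamma_j$ consists of $j$ sets with $\alpha_S(r_j)\ge\theta_j$. Choose $w\in W$ orthogonal to the $a_S$, $S\in\Gamma_j$, with $\|w\|_1=1$ and $w\cdot r_j\ge0$. Let $r_{j+1}=r_j+\theta_jw/(2C)$.

By Lemma 1(c), the coefficients on $\Gamma_j$ remain at least $\theta_j/2$. Moreover,
$$\sum_{S\notin\Gamma_j}\alpha_S(r_{j+1})\ge w\cdot r_{j+1}\ge\frac{\theta_j}{2nC}.$$
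Fewer than $n$ terms are nonzero, so one of them is at least $\theta_{j+1}$. Add its set to $\Gamma_j$ to obtain $\Gamma_{j+1}$. The lengths of the steps sum to less than $\varepsilon$, and we take $r'=r_m$. □

**4. A line search algorithm.**

THEOREM 1 (LINE SEARCH). *Let $P=P(A,b)$ be an extended polymatroid on $n\ge2$ elements, given by an oracle, whose spread is at most a given number $\kappa$. Given a mixture $x^0$ of $P$ and a point $x$ with $A^Nx=b(N)$, a deterministic algorithm computes:*

(a) *the number $s^*=\max\{s\in[0,1]:x^0+s(x-x^0)\in P\}$;*

(b) *a mixture equal to $x^0+s^*(x-x^0)$;*

(c) *if $s^*<1$, a set whose inequality is tight at that point and is violated by $x$.*

*It makes $O(n^8\log(1+\kappa))$ runs of $\mathcal{AG}$, and its total number of operations is polynomial in $n$ and $\log\kappa$.*

Taking any vertex for $x^0$ gives a membership test.

4.1. *Sliding.* Put $q=x-x^0$. The algorithm keeps a number $s\ge s^*$, initially $1$, and works with
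$$Q=\frac{P-x^0}{s}-q,\qquad f(S)=\frac{b(S)-A^Sx^0}{s}-A^Sq .$$
This is an extended polymatroid of the form considered in §3. It contains the origin exactly when $x^0+sq\in P$.

To *slide* on a chain, inspect its sets in turn. Whenever $f(S)<0$, which forces $A^Sq>0$, record $S$ and reset
$$s:=\frac{b(S)-A^Sx^0}{A^Sq}. \tag{1}$$
This lowers $s$ and preserves $s\ge s^*$. If $s$ becomes zero, we stop with the answer $x^0$ and the set $S$. Otherwise no value of $f$ has decreased, so after sliding $f\ge0$ on the chain.

Mixtures of $Q$ survive a decrease from $s$ to $s'$. Indeed, the point that corresponded to $p\in P$ now corresponds to $(1-s'/s)x^0+(s'/s)p$.

It therefore suffices to express the origin as a mixture of the current $Q$. Then $s=s^*$, and the last recorded set gives (c). The idea of enlarging the polytope during a cutting plane method comes from Dadush, Végh and Zambelli (2021).

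4.2. *Frames.*

DEFINITION 3 (FRAME). For $k\ge1$ and $\eta>0$, a *$(k,\eta)$-frame* consists of a radius $\rho>0$, pairwise orthogonal vectors $u_1,\dots,u_k\in H$ of norm at least $1/2$, and mixtures $p_i^+,p_i^-$ of $Q$ such that
$$\|p_i^\pm\mp\rho u_i\|\le\eta\rho,\qquad i=1,\dots,k.$$

Its *center* is $(p_1^++p_1^-)/2$, a mixture of norm at most $\eta\rho$. We write $W$ for the orthogonal complement of the $u_i$ in $H$, and $z_W$ for the projection of $z$ on $W$.

LEMMA 4 (CANCELLATION). *Given a $(k,\eta)$-frame with $\eta\le1/(4n)$, and $z\in H$ with $\|z\|\le\rho/4$, one can compute points $p_i\in[p_i^-,p_i^+]$ such that $y=z+\sum_ip_i$ lies in $W$ and $\|y-z_W\|\le n\eta\rho$.*

PROOF. For $\zeta\in[-1,1]^k$ let $p_i=\frac{1+\zeta_i}2p_i^++\frac{1-\zeta_i}2p_i^-$. Then $\sum_ip_i=\rho\sum_i\zeta_iu_i+e(\zeta)$, where $e$ is affine and
$$\|e(\zeta)\|\le k\eta\rho,\qquad\|e(\zeta)-e(\zeta')\|\le k\eta\rho\,\|\zeta-\zeta'\|_\infty .$$
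The condition $y\in W$ reads
$$\zeta_i=-\frac{u_i\cdot(z+e(\zeta))}{\rho\|u_i\|^2},\qquad i=1,\dots,k.$$
The right side maps the cube into itself and is a contraction with factor $2k\eta\le1/2$. This linear system therefore has a unique solution, which lies in the cube. For that solution, $y=z_W+e(\zeta)_W$. □

The next lemma is the central step. Its bound does not involve $\rho$, which may exceed $t$ by any factor.

LEMMA 5 (SHORT POINTS ON FACES). *Suppose we have a $(k,\eta)$-frame with $k\le n-2$ and $\eta\le C^{-5}$. Let $\Gamma$ be a chain of at least $\dim W$ sets on which $f\ge0$, and let $t=\max_{S\in\Gamma}f(S)$. With $O(n^2)$ runs of $\mathcal{AG}$ one can compute a mixture $z$ that is tight on $\Gamma$ and satisfies $\|z\|\le C^4t$.*

PROOF. Suppose first that $t\ge\eta\rho$. The center has norm at most $t$, and slack at most $2t$ on $\Gamma$. Its retraction has norm at most $t+2C^3t\le C^4t$.

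Now let $t<\eta\rho$. For $S\in\Gamma$, feasibility of $p_i^\pm$ gives $\pm\rho\,a_S\cdot u_i\le f(S)+\eta\rho$. Hence
$$|a_S\cdot u_i|\le2\eta . \tag{2}$$
It follows that each $p_i^\pm$ has slack at most $4\eta\rho$ on $\Gamma$. Retract all $2k$ of these points. We obtain a $(k,5C^3\eta)$-frame with the same $u_i$ and $\rho$, whose points are tight on $\Gamma$. Since $5C^3\eta\le1/(4n)$, we may apply Lemma 4 to this frame and the zero vector. Dividing the result by $k$ gives a mixture $z\in W$ that is tight on $\Gamma$.

It remains to bound $z$. Let $a_S'$ be the projection of $a_S$ on $W$. By (2), $\|a_S-a_S'\|\le4n\eta$ for $S\in\Gamma$. By Lemma 1(a), for any reals $\lambda_S$,
$$\Big\|\sum_{S\in\Gamma}\lambda_Sa_S'\Big\|\ge\Big(\frac1C-4n^2\eta\Big)\|\lambda\|_\infty\ge\frac{\|\lambda\|_\infty}{2C}.$$
The $a_S'$ are thus independent. There are at least $\dim W$ of them, so they form a basis of $W$. Writing $z=\sum_S\lambda_Sa_S'$, we obtain
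$$\|z\|^2=\sum_{S\in\Gamma}\lambda_S\,a_S\cdot z=\sum_{S\in\Gamma}\lambda_Sf(S)\le2nC\,t\,\|z\| .$$
Therefore $\|z\|\le2nCt\le C^4t$. □

4.3. *Cuts inside a subspace.* When no frame has yet been built, we set $k=0$ and $W=H$.

PROPOSITION 2 (CUTS IN $W$). *Let $0<\varepsilon\le1$. Suppose that $k=0$, or that we have a $(k,\eta)$-frame with $k\le n-2$ and $\eta\le\varepsilon C^{-7n-1}$. Given $r\in W$ with $\|r\|\le n$, one slide and $O(n^2)$ runs of $\mathcal{AG}$ either stop with $s=0$ or produce a mixture $y\in W$ with*
$$r\cdot y\ge-\varepsilon\|y\| .$$

PROOF. If $k=0$, run $\mathcal{AG}$ on $r$, slide on $\Gamma(\pi)$, and return the vertex $y$ of $Q$ that corresponds to $\pi$. Then $r\cdot y=\sum_S\alpha_S(r)f(S)\ge0$.

Let $k\ge1$, and obtain $r'$ from Lemma 3. The $n$ intervals
$$[\theta C^{-5},\theta),\qquad\theta=\varepsilon C^{-2n-5j},\quad j=0,\dots,n-1,$$
are disjoint, and at most $n-1$ of the numbers $\alpha_S(r')$ are positive. Fix a value of $\theta$ whose interval contains none of them. The chain $\Gamma=\{S:\alpha_S(r')\ge\theta\}$ has at least $\dim W$ sets. Slide on $\Gamma$, and obtain $t$ and $z$ from Lemma 5. If $z=0$, return it. Otherwise
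$$r'\cdot z\ge\theta t-n\theta C^{-5}\|z\|\ge\theta C^{-5}\|z\|\ge\varepsilon C^{-7n}\|z\| . \tag{3}$$

Put $\mu=\rho/(4\|z\|_1)$, so that $\rho/(4n)\le\|\mu z\|\le\rho/4$. Lemma 4, applied to the given frame and $\mu z$, yields $\tilde y=\mu z+\sum_ip_i\in W$. Since $r'\in W$ and $\|r'\|\le2n$, (3) gives
$$r'\cdot\tilde y\ge\frac{\varepsilon C^{-7n}\rho}{4n}-2n^2\eta\rho\ge0 .$$
The point $y=\tilde y/(\mu+k)$ is a mixture, and $r\cdot y\ge r'\cdot y-\varepsilon\|y\|\ge-\varepsilon\|y\|$. □

4.4. *Enlarging the frame.* We next extract an approximate linear dependence from a cutting plane method. Certificates of this kind are also used by Dadush et al. (2022).

LEMMA 6. *Let $\varepsilon\le1/2$ be a power of $1/2$. Suppose that for each $r\in[-1,1]^n$ a subroutine returns $w\in H$ with $\|w\|_\infty=1$ and $r\cdot w\ge-n\varepsilon$. Then $O(n^2\log(n/\varepsilon))$ calls yield a convex combination of at most $n$ returned vectors whose norm is at most $9n\varepsilon$. The other work is polynomial in $n$ and $\log(1/\varepsilon)$.*

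PROOF. By bisection, round each returned vector $w_j$ toward zero to a vector $\hat w_j\in\varepsilon\mathbb Z^n$. The corresponding query satisfies $\hat w_j\cdot r\ge-2n\varepsilon$, so it violates the inequality
$$\hat w_j\cdot r\le-3n\varepsilon. \tag{4}$$
Run the central-cut ellipsoid method (Grötschel et al. 1988, §3.2) with these cuts, using a face of the cube whenever the center lies outside it. After $O(n^2\log(n/\varepsilon))$ steps, the set of points of the cube that satisfy all the generated inequalities (4) has volume below $\varepsilon^n$.

No $r^*$ in the cube satisfies $\hat w_j\cdot r^*\le-8n\varepsilon$ for all $j$, since that set would then contain $r^*/2+[-\varepsilon,\varepsilon]^n$. By the minimax theorem, some probability vector $\lambda$ has $\|\sum_j\lambda_j\hat w_j\|_1\le8n\varepsilon$. We find it by solving a linear program whose encoding length is polynomial in $n$ and $\log(1/\varepsilon)$. Then $\|\sum_j\lambda_jw_j\|\le9n\varepsilon$, and Carathéodory's reduction in $H$ leaves at most $n$ terms. □

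PROPOSITION 3 (ONE PHASE). *Assume the hypotheses of Proposition 2 on $k$ and the frame, with $\varepsilon\le1/2$ a power of $1/2$. After $O(n^2\log(n/\varepsilon))$ applications of that proposition, we either reach $s=0$, or express the origin as a mixture, or obtain a $(k+1,19n^2\varepsilon)$-frame.*

PROOF. Answer a query $r$ of Lemma 6 by applying Proposition 2 to $r_W$. Stop if $s=0$ or $y=0$. Otherwise return $w=y/\|y\|_\infty$, which satisfies $r\cdot w=r_W\cdot w\ge-n\varepsilon$.

We obtain mixtures $y_j\in W$ and at most $n$ weights $\lambda_j$ with $\|\sum_j\lambda_jw_j\|\le9n\varepsilon$. Number them so that $\lambda_1\ge1/n$, and put
$$Z=\sum_j\frac{\lambda_j}{\|y_j\|_\infty},\quad\mu_j=\frac{\lambda_j}{Z\|y_j\|_\infty},\quad\bar y=\sum_j\mu_jy_j,\quad\rho'=\frac{\lambda_1}Z,\quad u_{k+1}=w_1 .$$
Then $\mu_1y_1=\rho'u_{k+1}$ and $\|\bar y\|\le9n^2\varepsilon\rho'$. The points
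$$p^\pm_{k+1}=(1\mp\mu_1)\bar y\pm\mu_1y_1$$
are convex combinations of the $y_j$; in $p_{k+1}^-$ the weight of $y_1$ is $\mu_1^2$. They form a $(1,18n^2\varepsilon)$-frame of radius $\rho'$. This completes the proof if $k=0$.

If $k\ge1$, we have two frames with mutually orthogonal directions. Call their radii $\rho_1\ge\rho_2$ and their errors $\eta_1,\eta_2$. Let $c$ be the center of the second, and replace each point $p$ of the first by
$$(1-\rho_2/\rho_1)\,c+(\rho_2/\rho_1)\,p .$$
The two frames now form one frame of radius $\rho_2$, with error $\eta_1+\eta_2=\eta+18n^2\varepsilon\le19n^2\varepsilon$. □

PROOF OF THEOREM 1. For $k=0,\dots,n-2$, run Proposition 3 with $\varepsilon_k=C^{-8n(n-k)}$. A phase $k\ge1$ starts from a frame with error at most
$$C\varepsilon_{k-1}=\varepsilon_kC^{1-8n}\le\varepsilon_kC^{-7n-1},$$
as required. If some phase stops early, §4.1 gives the answer. Otherwise we end with an $(n-1,C\varepsilon_{n-2})$-frame. Then $W=\{0\}$, and Lemma 4 with $z=0$ expresses the origin as a mixture.

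There are $n-1$ phases. Each has $O(n^2\log(n/\varepsilon_0))$ queries, and each query costs $O(n^2)$ runs of $\mathcal{AG}$. Since $\log(1/\varepsilon_0)=O(n^3\log(1+\kappa))$, the bounds follow. □

4.5. *The size of the numbers.*

PROPOSITION 4 (STRONG POLYNOMIALITY). *Suppose that $x$, the mixture $x^0$ and all oracle answers are rational, with encoding length at most $L$. The algorithm can be run so that every number has length polynomial in $n$, $L$ and $\log\kappa$. It is therefore strongly polynomial whenever $\log\kappa$ is polynomial in $n$.*

PROOF. We add two steps at the end of phase $k$. First, replace $u_{k+1}=w_1$ by the projection of $\hat w_1$ on $W$. This moves it by at most $n\varepsilon_k$. The $u_i$ now arise by Gram–Schmidt orthogonalization from $\mathbf 1$ and grid vectors, so they have polynomial length.

Second, keep the permutations used by the frame, and regard their weights and $\rho\ge0$ as unknowns. Require the weights of each $p_i^\pm$ to form a probability vector, and require
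$$\|p_i^\pm\mp\rho u_i\|_\infty\le20n^2\varepsilon_k\rho .$$
These conditions define a polytope that contains the current values. Move to a vertex without decreasing $\rho$. The result is a frame with error at most $20n^3\varepsilon_k\le C\varepsilon_k$, which is all that the proof of Theorem 1 uses. The coefficients of the polytope come from the data, the $u_i$, $\varepsilon_k$ and $s$, which is $1$ or a ratio (1). Hence the length of the frame is bounded by a polynomial that does not depend on $k$.

Within a phase, the ellipsoid method sees only grid vectors, so its queries have polynomial length. Each answer is obtained from the query, the frame and the data through a bounded number of layers of linear algebra. Sliding, Carathéodory's reduction and the move to a vertex take polynomially many steps. Each step applies an affine map with coefficients of polynomial length to the current weights, so lengths grow only additively. □

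**5. Special cases.**

5.1. *Performance guarantees and fairness.* Let
$$P^\downarrow=\{y:\ A^Sy\le b(S)\text{ for }\emptyset\ne S\subseteq N\}.$$

THEOREM 2 (ONE-SIDED LINE SEARCH). *Let $P$ be an extended polymatroid, given by an oracle, with spread at most a given $\kappa$. Given $x^0\in P^\downarrow$ and $x\in\mathbb R^n$, one can compute the last point $y$ of $[x^0,x]$ in $P^\downarrow$ and a mixture of $P$ that dominates $y$. If $y\ne x$, one also obtains an inequality tight at $y$ and violated by $x$. The number of operations is polynomial in $n$ and $\log\kappa$.*

PROOF. Use $\mathcal{AG}$ to find a vector $\ell$ that lies below $x^0$, $x$ and all of $P$. Add an element $0$ to the ground set. Keep the inequalities of the nonempty sets $S\subseteq N$, and assign to each set $S\cup\{0\}$ the constraint
$$y_0+\sum_{i\in S}A_i^Ny_i\le-\sum_{i\in N\setminus S}A_i^N\ell_i ,$$
with equality for $S=N$. The spread is unchanged. Given the equality, the new constraints say that $y\ge\ell$. The resulting polytope is thus
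$$\{(y,-A^Ny):\ y\in P^\downarrow,\ y\ge\ell\}.$$
The point defined by an ordering $(\sigma,0,\tau)$ agrees with $v(\sigma,\tau)$ on $\sigma$ and with $\ell$ on $\tau$. It lies between $\ell$ and $v(\sigma,\tau)$, so it is feasible. Hence the polytope is an extended polymatroid.

Apply Theorem 1 once to express the lift of $x^0$ as a mixture, and again to search toward the lift of $x$. Since $x\ge\ell$, a violated set cannot contain $0$. Deleting $0$ from the orderings gives the dominating mixture. □

A point $y\in P$ is *max-min fair* if, whenever $y'\in P$ has $y_i'>y_i$, some $j$ satisfies $y_j'<y_j\le y_i$.

COROLLARY 1 (FAIRNESS). *The max-min fair point of $P$, and a mixture equal to it, can be computed by at most $n$ applications of Theorem 2.*

PROOF. We use progressive filling. Start from a constant vector below $P$. Raise all unfrozen coordinates equally until an inequality blocks the move, and freeze the elements of its set. Each search freezes a new element.

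At the end, every $i$ lies in a tight set on which $y_i$ is the largest coordinate. The dominating mixture must therefore equal $y$. The same tight set supplies the element $j$ required for fairness. □

5.2. *Systems that satisfy conservation laws.* Bertsimas and Niño-Mora (1996, Theorem 4) proved the following. If a performance vector satisfies generalized conservation laws and randomized policies are admissible, then its achievable region is an extended polymatroid or contra-polymatroid. Each $v(\pi)$ is the performance of a static-priority policy. Theorem 1 thus gives:

COROLLARY 2 (POLICY DESIGN). *Consider such a system, with an oracle for its conservation laws and spread at most $\kappa$. For any target, a number of operations polynomial in $n$ and $\log\kappa$ produces either a violated law or a lottery over at most $n$ static-priority policies that attains the target exactly.*

We now verify Table 1, using the coefficients computed in §§5–6 of that paper. Let $T_i^S$ be the time needed to serve a class-$i$ job and then clear its descendants with classes in $S$. Then $v_i=T_i^\emptyset\le T_i^S\le T_i^N$.

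*Discounted branching bandits.* Here
$$\frac{A_i^S}{A_i^N}=\frac{1-E[e^{-\delta T_i^{N\setminus S}}]}{1-E[e^{-\delta v_i}]}\in\Big[1,\ \frac1{1-E[e^{-\delta v_i}]}\Big].$$
The coefficients solve nonlinear equations and can be irrational, so the corollary is relative to an oracle for them.

*Multiarmed bandits.* This is the case $v_i\equiv1$ and $e^{-\delta}=\beta$. An oracle call amounts to solving one linear system. For fixed $\beta$, policy design is therefore strongly polynomial in the model data.

*Stable undiscounted branching bandits.* For completion times, $A_i^S=E[T_i^{N\setminus S}]$. Hence $A_i^S/A_i^N$ lies between $1$ and $E[T_i^N]/E[v_i]$. This case includes the busy period of Klimov's queue.

5.3. *Markov decision problems.* A general Markov decision problem is not solved by an index rule. Its policies are nevertheless the inequalities of an extended polymatroid.

THEOREM 3 (EMBEDDING OF MARKOV DECISION PROBLEMS). *For a Markov decision problem with $m$ state-action pairs and discount factor $\beta<1$, there is an extended polymatroid on $m$ elements with spread at most $(m/(1-\beta))^2$. Its oracle solves one linear system per call, and at most one application of Theorem 2 yields an optimal policy.*

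PROOF. Number the actions of each state, and let $N$ be the set of state-action pairs. Define a process on $N$ with two actions. At $(j,a)$, *accepting* earns the original reward and moves to $(j',1)$ with probability $\beta p(j'\mid j,a)$; with probability $1-\beta$ the process ends. *Passing* earns nothing and moves to $(j,a+1)$. If $a$ is the last action of $j$, passing is instead a copy of accepting.

Identify a policy with the set $S$ on which it accepts. Let $J(S)$ be its expected total reward, and $z_i^S$ its expected number of visits to $i$, both summed over all initial states. Then $1\le z_i^S\le m/(1-\beta)$. A maximizer of $J$ is optimal from every state, and so gives an optimal policy for the original problem.

For any rewards on the two actions, let $V$ be the value vector of the policy $\emptyset$. Let $g_i$ be the reward for accepting at $i$, plus the expected next value of $V$, minus $V_i$. Telescoping along the process under policy $S$ gives
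$$J(S)-J(\emptyset)=\sum_{i\in S}z_i^Sg_i . \tag{5}$$
Put $A_i^S=z_i^S$ for $i\in S$, and $b(S)=1$. The bound on the spread is immediate.

To verify Definition 1, fix $i$. Consider the rewards that equal $-1/z_i^\emptyset$ for passing at $i$ and vanish otherwise. Then $J(\emptyset)=-1$, while $J(S)\le0$ with equality when $i\in S$. By (5), the corresponding vector $g^{(i)}$ satisfies $A^Sg^{(i)}\le1$, with equality when $i\in S$. Hence $v(\pi)=g^{(\pi_1)}\in P(A,b)$ for every $\pi$.

Now let $g$ correspond to the true rewards. If $g\le0$, the policy $\emptyset$ is optimal. Otherwise apply Theorem 2 with $x^0=0$ and $x=2g/\max_ig_i$. The point $x$ violates the inequality of a singleton, so the search returns a set $S$. Since $b\equiv1$, this set maximizes $A^Sg$, and by (5) it maximizes $J$. □

REMARK. A bound polynomial in $m$ and $\log(1/(1-\beta))$ was first obtained by Ye (2005), and much faster algorithms than ours are known (see Graur, Sidford and Tu 2026). Theorem 3 explains the role of the spread: a version of Theorem 1 free of $\kappa$ would give a bound for Markov decision problems free of the discount factor.

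**6. Conclusions.** Extended polymatroids lose the integrality of polymatroids and the lattice structure of their tight sets. They retain an exact line search whose cost is independent of the right-hand side and grows only polylogarithmically with the spread. The reason is that a nearly tight mixture can be moved onto a face by the adaptive greedy algorithm, and the move is proportional to the slack.

We have not tried to make the exponents small. We leave open whether the dependence on the spread can be removed, even for the number of oracle calls, and whether the cutting plane step can be replaced by a combinatorial one.
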